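# Frequency hopping halves the redundancy in bandlimited Gabor phase retrieval, and 2r frequency bins determine r channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Wellershoff says that a bandlimited signal is determined, up to global phase, by its Gabor magnitudes in two frequency bins, each sampled at twice the Nyquist rate. This is a fourfold redundancy. We show that a twofold redundancy suffices if the bin may change between samples, and that no sampling set with bounded frequencies does better. Here redundancy is measured by the upper Beurling density in time. For bounded frequencies, we also characterise exactly the sets of times at which one sample per time can suffice. The results extend to signals with $r$ channels of which only the summed spectrogram is observed. Recovery up to unitary mixing then requires exactly $2r$ bins, at arbitrary positions, while the smallest redundancy is still two. All results concern uniqueness and not stability.

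**Keywords:** Phase retrieval, Gabor transform, Paley–Wiener space, mixed states, excess, Casorati determinant

**MSC Classification:** 94A12, 94A20, 42C30, 30D15

## 1 Introduction

### 1.1 Foreword: counting measurements in finite dimensions

A vector in $\mathbb C^L$ has $2L$ real parameters. To determine every such vector up to phase from magnitudes of linear measurements, one nevertheless needs $(4+o(1))L$ of them: $4L-4$ generic measurements suffice [1], and a topological argument gives the matching lower bound [2].

Phase retrieval is the rank-one case of the recovery of a positive semidefinite matrix. For rank at most $r<L/2$, there are $4r(L-r)$ real linear measurements that suffice [2], by a construction related to [3]. Such matrices describe incoherent sums of $r$ channels and arise, for instance, in ptychography with partially coherent light [4]. One can ask for uniqueness among matrices of rank at most $r$, or for the stronger uniqueness among all positive matrices [5].

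These counts suggest a redundancy of $4r$ for $r$ channels. For Gabor measurements of bandlimited signals, we will see that this is exactly right on rectangular sampling sets. On general sampling sets with bounded frequencies, the right number is two for every $r$.

### 1.2 Bandlimited Gabor phase retrieval: earlier work and our contribution

Let $\varphi(t)=2^{1/4}e^{-\pi t^2}$. The Gabor transform of $f\in L^2(\mathbb R)$ is
$$\mathcal Gf(x,\omega)=\int_{\mathbb R}f(t)\varphi(t-x)e^{-2\pi it\omega}\,dt .$$
For $B>0$, let $\mathrm{PW}^2_B$ be the space of square-integrable functions with spectrum in $[-B,B]$, regarded as entire functions. Its Nyquist rate is $2B$. The *sampling rate* of $\Lambda\subset\mathbb R^2$ is
$$D(\Lambda)=\limsup_{\ell\to\infty}\ \sup_{s\in\mathbb R}\frac{\#\big(\Lambda\cap([s,s+\ell)\times\mathbb R)\big)}{\ell},$$
and its *redundancy* is $D(\Lambda)/(2B)$.

Uniqueness from samples was first proved for real bandlimited signals [6], and then for complex ones using infinitely many frequency bins [7]. Wellershoff reduced the number of bins to two.

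**Theorem 1** (Cf. Theorem 3 in the report version of [8]). *If $\omega_0\ne\omega_1$, then every $f\in\mathrm{PW}^2_B$ is determined up to global phase by $|\mathcal Gf|$ on $\frac1{4B}\mathbb Z\times\{\omega_0,\omega_1\}$.*

This set has redundancy four, the lowest we have found in the literature for complex signals and bounded frequencies. Theorem 1 has recently been transferred to wavelet measurements at the same rate [9]. It rests on the study of holomorphic functions whose magnitudes agree on lines [10–12]. In that study, Jaming and Wellershoff remark that a line may be replaced by a uniqueness set lying on it.

Other work changes the setting. Liehr [13] obtains uniqueness from unbounded sets of frequencies of Müntz type. The papers [14, 15] treat all of $L^2(\mathbb R)$, where lattices fail [16].

To state our questions, let $r\in\mathbb N\cup\{\infty\}$. Denote by $\mathcal S_r$ the set of *$r$-channel signals*, that is, of tuples $\mathbf f=(f_k)_{k=1}^r$ in $\mathrm{PW}^2_B$ with $\sum_k\|f_k\|^2<\infty$. Put
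$$|\mathcal G\mathbf f|^2=\sum_k|\mathcal Gf_k|^2,\qquad \rho_{\mathbf f}=\sum_k\langle\,\cdot\,,f_k\rangle f_k .$$
The measurements depend only on $\rho_{\mathbf f}$, so we write $\mathbf f\sim\mathbf g$ if $\rho_{\mathbf f}=\rho_{\mathbf g}$. For finite $r$ and $\mathbf f,\mathbf g\in\mathcal S_r$, this means $\mathbf g=U\mathbf f$ for a unitary $r\times r$ matrix $U$. For $r=1$, it is equality up to global phase. We say that $\Lambda$ *determines* $\mathcal S_r$ if $|\mathcal G\mathbf f|=|\mathcal G\mathbf g|$ on $\Lambda$ implies $\mathbf f\sim\mathbf g$ for all $\mathbf f,\mathbf g\in\mathcal S_r$.

**Question 1.** What is the smallest redundancy of a set with bounded frequencies that determines $\mathcal S_1$?

**Question 2.** How many bins, and how many samples, are needed for $\mathcal S_r$?

A set $T\subset\mathbb R$ has *infinite excess* if it is still a uniqueness set for $\mathrm{PW}^2_{2B}$ after the removal of any finite subset. Our main result is an exact criterion for sampling with one bin per time.

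**Theorem 2** (Main result; cf. Theorem 15). *Let $r\in\mathbb N\cup\{\infty\}$, let $\Omega\subset\mathbb R$ be non-empty and bounded, and let $T\subset\mathbb R$. There is a map $\omega:T\to\Omega$ whose graph determines $\mathcal S_r$ if and only if $\#\Omega\ge2r$ and $T$ has infinite excess.*

The lattice $\frac1{4B}\mathbb Z$ does not have infinite excess. It acquires it when any infinite set of further times is added, however sparse. Together with a lower bound that allows several samples per time, this answers Question 1.

**Corollary 3** (Cf. Corollary 16). *Let $r\in\mathbb N\cup\{\infty\}$ and let $\Omega$ be bounded with $\#\Omega\ge2r$. The smallest redundancy of a subset of $\mathbb R\times\Omega$ that determines $\mathcal S_r$ is exactly two.*

So the two bins of Theorem 1 can be used at half the total rate, and this is optimal. On rectangular sets, the finite-dimensional count does hold.

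**Theorem 4** (Cf. Theorem 14). *Let $r\in\mathbb N$, $b>0$ and $\emptyset\ne\Omega\subset\mathbb R$. Then $\frac1b\mathbb Z\times\Omega$ determines $\mathcal S_r$ if and only if $b\ge4B$ and $\#\Omega\ge2r$. If $b\ge4B$, then $2r+1$ equally spaced bins determine each $\mathbf f\in\mathcal S_r$ even within $\mathcal S_\infty$, and no $2r$ bins do.*

Theorem 1 is the sufficiency part for $r=1$. The proof in [8] exploits a periodicity in the zeros of two scalar functions, which is not available for several channels. We replace it by a non-vanishing theorem for Casorati determinants with arbitrary imaginary steps (Lemma 7).

## 2 Preliminaries

We write $F^*(z)=\overline{F(\bar z)}$ and $z=x+iy$. The letter $C$ denotes constants that may change from line to line.

### 2.1 From the Gabor transform to entire functions of exponential type

We use three classical facts; see [17, 18].

* **(Paley–Wiener, Plancherel–Pólya.)** Let $p\in\{1,2\}$. An entire function of exponential type at most $2\pi B$ that is in $L^p$ on one horizontal line is in $L^p$ on all of them, and is bounded by $Ce^{2\pi B|y|}$. For $p=2$, these functions form $\mathrm{PW}^2_B$, and the norms on different lines are equivalent.
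* **(Canonical factorisation.)** Let $W\not\equiv0$ be entire, of exponential type and bounded on $\mathbb R$. Let $a$ run through its zeros in the upper half-plane. Then $\sum_a \operatorname{Im}a/(1+|a|^2)$ and $\int|\log|W(t)||/(1+t^2)\,dt$ are finite. Moreover, for some $\alpha\in\mathbb R$ and all $y>0$,
$$\frac{W'(z)}{W(z)}=i\alpha+\sum_a\frac{a-\bar a}{(z-a)(z-\bar a)}+\frac1{\pi i}\int_{\mathbb R}\frac{\log|W(t)|}{(t-z)^2}\,dt. \tag{1}$$
* **(Akhiezer.)** An entire function of exponential type at most $4\pi B$ that is non-negative and integrable on $\mathbb R$ equals $uu^*$ for some $u\in\mathrm{PW}^2_B$.

The map $Sf=f*\varphi$ multiplies the Fourier transform by $\varphi$, so it is a bounded linear bijection of $\mathrm{PW}^2_B$. Plancherel's theorem gives
$$|\mathcal Gf(x,\omega)|=\Big|\int_{-B}^B\hat f(\xi)\varphi(\xi-\omega)e^{2\pi ix\xi}\,d\xi\Big|=e^{-\pi\omega^2}|Sf(x-i\omega)|. \tag{2}$$
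Applied to each channel, $S$ is a bijection of $\mathcal S_r$ that preserves $\sim$ in both directions. We may therefore study $|\mathbf F|=(\sum_k|F_k|^2)^{1/2}$, for $\mathbf F\in\mathcal S_r$, at the complex points $x-i\omega$.

The operator $\rho_{\mathbf F}$ determines, and is determined by, its kernel
$$K_{\mathbf F}(z,w)=\sum_kF_k(z)\overline{F_k(w)} .$$

**Lemma 5.** *Let $\mathbf F,\mathbf G\in\mathcal S_\infty$ and $y\in\mathbb R$, and let $X\subset\mathbb R$ be a uniqueness set for $\mathrm{PW}^2_{2B}$. If $|\mathbf F|=|\mathbf G|$ on $X+iy$, then*
$$K_{\mathbf F}(z+iy,\bar z+iy)=K_{\mathbf G}(z+iy,\bar z+iy),\qquad z\in\mathbb C. \tag{3}$$
*In particular, $|\mathbf F|=|\mathbf G|$ on $\mathbb R+iy$.*

*Proof.* The left-hand side is $\sum_kF_k(z+iy)F_k^*(z-iy)$. The $k$-th term lies in $\mathrm{PW}^2_{2B}$ and has norm at most $C\|F_k\|^2$, with $C$ independent of $k$. Hence both sides of (3) belong to $\mathrm{PW}^2_{2B}$. They agree on $X$. ∎

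Signals with finitely many channels are included here by padding with zeros.

### 2.2 Multi-channel signals whose magnitudes agree on parallel lines

We first find large discs on which finitely many given functions behave like pure exponentials.

**Lemma 6.** *Let $W_1,\dots,W_n\not\equiv0$ be entire, of exponential type and bounded on $\mathbb R$. There are $\alpha_1,\dots,\alpha_n\in\mathbb R$ and points $z_m\in\mathbb C$, $m\ge2$, such that every $W_k$ has no zeros and satisfies $|W_k'/W_k-i\alpha_k|\le1/m$ on the disc $|z-z_m|\le m-1$.*

*Proof.* Take $\alpha_k$ from (1) and put $\psi_k=W_k'/W_k-i\alpha_k$. Let $Q_R=[0,R]+i[R,2R]$. For $z\in Q_R$, $t\in\mathbb R$ and $\operatorname{Im}a>0$, we have
$$|t-z|\ge(R+|t|)/C,\qquad|z-\bar a|\ge(R+|a|)/C .$$
The mean of $|z-a|^{-1}$ over $Q_R$ is at most $C/(R+|a|)$. So (1) gives
$$\frac1{R^2}\int_{Q_R}|\psi_k|\,dA\le C\sum_a\frac{\operatorname{Im}a}{R^2+|a|^2}+C\int_{\mathbb R}\frac{|\log|W_k(t)||}{R^2+t^2}\,dt ,$$
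where $a$ runs through the zeros of $W_k$ in the upper half-plane. This tends to zero as $R\to\infty$, by dominated convergence.

Fix $m$. For large $R$, the square $Q_R$ contains at least $(R/(4m+4))^2$ disjoint discs of radius $m+1$. If $R$ is large enough, the integral of $\sum_k|\psi_k|$ over one of them is less than $1/m$. Let $z_m$ be its centre.

In polar coordinates, we find a circle $\Gamma$ about $z_m$, with radius in $(m,m+1)$ and avoiding all zeros, such that $\int_\Gamma\sum_k|\psi_k|\,|dz|\le1/m$. The number of zeros of $W_k$ inside $\Gamma$ is $\frac1{2\pi i}\int_\Gamma\psi_k\,dz$. This has modulus less than one, so there are none. Cauchy's formula now gives the bound on $\psi_k$. ∎

For equally spaced steps, Casorati determinants are classically handled through linear dependence over periodic functions (cf. [19]). The next lemma allows arbitrary steps. Its proof uses the Frobenius–Pólya factorisation of a differential operator [20].

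**Lemma 7.** *Let $h_1,\dots,h_n\in\mathrm{PW}^2_B$ be linearly independent and let $y_1,\dots,y_n\in\mathbb R$ be distinct. Then $\det\big(h_k(z+iy_j)\big)_{j,k}$ does not vanish identically.*

*Proof.* Let $W_0=1$, and let $W_k$ be the Wronskian of $h_1,\dots,h_k$. Each $W_k$ is non-zero, of exponential type and bounded on $\mathbb R$. Define
$$\ell_k=\frac{W_k'}{W_k}-\frac{W_{k-1}'}{W_{k-1}},\qquad D_0=\mathrm{id},\qquad D_k=\Big(\frac d{dz}-\ell_k\Big)D_{k-1}.$$
We claim that $D_kh=\operatorname{Wr}(h_1,\dots,h_k,h)/W_k$. If this holds for $k-1$, then $D_{k-1}h_k=W_k/W_{k-1}$, whose logarithmic derivative is $\ell_k$. So both sides are monic operators of order $k$ that annihilate $h_1,\dots,h_k$, and they coincide. The claim follows by induction.

For $h$ in the span of the $h_k$, the functions $v_k=D_kh$ thus satisfy
$$v_{k-1}'=\ell_kv_{k-1}+v_k\quad(1\le k\le n),\qquad v_n=0. \tag{4}$$

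Let $z_m$ be as in Lemma 6 and let $J$ be a compact interval containing $0$ and all $y_j$. For large $m$, the $\ell_k$ are holomorphic near $z_m+iJ$. Moreover, $\ell_k(z_m+iy)\to i\beta_k$ uniformly on $J$, for some real numbers $\beta_k$.

Suppose that the determinant vanishes identically. For each $m$, there is then a non-zero $h$ in the span with $h(z_m+iy_j)=0$ for all $j$. The vector $(v_0,\dots,v_{n-1})$ does not vanish at $z_m$, since otherwise (4) would give $h=0$. Scale $h$ so that this vector has length one at $z_m$, and pass to a subsequence along which these unit vectors converge.

By continuous dependence for linear differential equations, the functions $y\mapsto(v_0,\dots,v_{n-1})(z_m+iy)$ converge uniformly on $J$. The limit is a non-zero solution of the system (4) with $\ell_k=i\beta_k$ and $d/dz=-i\,d/dy$. Its first component $\psi$ is not identically zero, because the other components are obtained from it by differentiation. It satisfies
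$$\prod_{k=1}^n\Big(\frac d{dy}+\beta_k\Big)\psi=0,\qquad\psi(y_1)=\dots=\psi(y_n)=0 .$$
The real and imaginary parts of $\psi$ satisfy the same conditions. By Rolle's theorem and induction on $n$, a non-zero real solution of this equation has at most $n-1$ zeros. Hence $\psi=0$, a contradiction. ∎

**Proposition 8.** *Let $\mathbf F\in\mathcal S_r$, $\mathbf G\in\mathcal S_s$ and $Y\subset\mathbb R$, and suppose that $|\mathbf F|=|\mathbf G|$ on $\mathbb R+iY$. Then $\mathbf F\sim\mathbf G$ in each of the following cases:*

1. *$r$ and $s$ are finite and $\#Y\ge r+s$;*
2. *$Y$ has an accumulation point in $\mathbb R$;*
3. *$r$ is finite and $Y$ contains $2r+1$ distinct, equally spaced points.*

*Proof.* By Lemma 5, equation (3) holds for every $y\in Y$.

*Case 1.* The self-adjoint operator $\rho_{\mathbf F}-\rho_{\mathbf G}$ has rank $n\le r+s$. Suppose that $n\ge1$. By the spectral theorem,
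$$K_{\mathbf F}(z,w)-K_{\mathbf G}(z,w)=\sum_{k=1}^n\varepsilon_kh_k(z)\overline{h_k(w)},$$
with signs $\varepsilon_k$ and linearly independent $h_k\in\mathrm{PW}^2_B$. Choose distinct $y_1,\dots,y_n\in Y$. Equation (3), with $y=y_j$ and with $z$ replaced by $z+iy_j$, reads
$$\sum_{k=1}^nh_k(z+2iy_j)\,\varepsilon_kh_k^*(z)=0,\qquad j=1,\dots,n .$$
The matrix $(h_k(z+2iy_j))$ is therefore singular whenever $h_1^*(z)\ne0$. This contradicts Lemma 7.

*Case 2.* For fixed $x$, the function $y\mapsto(K_{\mathbf F}-K_{\mathbf G})(x+iy,x+iy)$ is real-analytic and vanishes on $Y$. So $K_{\mathbf F}-K_{\mathbf G}$ vanishes on the diagonal. It is holomorphic in $z$ and anti-holomorphic in $w$, and hence vanishes everywhere.

*Case 3.* Let $y_0+j\tau\in Y$ for $0\le j\le2r$, where $\tau\neq0$. Put $\eta_a=y_0+2a\tau$ for $0\le a\le r$. All midpoints $(\eta_a+\eta_{a'})/2$ lie in $Y$. So (3), with $z=x+i(\eta_a-\eta_{a'})/2$, gives
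$$K_{\mathbf F}(x+i\eta_a,x+i\eta_{a'})=K_{\mathbf G}(x+i\eta_a,x+i\eta_{a'}),\qquad x\in\mathbb R .$$
The left-hand side is the Gram matrix of $r+1$ vectors in $\mathbb C^r$, so it is singular. Thus the $r+1$ vectors $\mathbf G(x+i\eta_a)\in\ell^2$ are linearly dependent for every real $x$.

It follows that, for any $r+1$ channels of $\mathbf G$, the determinant $\det(G_k(z+i\eta_a))$ vanishes identically. By Lemma 7, these channels are linearly dependent. Hence $\rho_{\mathbf G}$ has rank at most $r$, so $\mathbf G$ is equivalent to an element of $\mathcal S_r$. Case 1 applies. ∎

*Remark 1.* In terms of Fourier transforms, a line of measurements tests each diagonal of the kernel of $\rho_{\mathbf F}$ against one real exponential. Case 1 is thus a continuous counterpart of the construction in [3]. There one argues with the outermost non-zero diagonal of a matrix. Such a diagonal need not exist here, and Lemma 7 takes the place of that argument.

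The numbers of lines in Cases 1 and 3 are optimal in the following sense.

**Lemma 9.** *Let $Y\subset\mathbb R$ have $N$ elements, $1\le N<\infty$. There are $\mathbf F\in\mathcal S_{\lceil N/2\rceil}$ and $\mathbf G\in\mathcal S_{\lfloor N/2\rfloor+1}$ with $\mathbf F\not\sim\mathbf G$ and $|\mathbf F|=|\mathbf G|$ on $\mathbb R+iY$.*

*Proof.* Take a non-zero $h\in\mathrm{PW}^2_{B/2}$ and put $\epsilon=B/(2N)$. Write
$$\prod_{y\in Y}(e^{-4\pi\epsilon y}-w)=\sum_{k=0}^N(-1)^kc_kw^k,\qquad c_k>0 .$$
The functions $h_k(z)=\sqrt{c_k}\,h(z)e^{2\pi ik\epsilon z}$, $0\le k\le N$, lie in $\mathrm{PW}^2_B$ and are linearly independent. Since $|h_k(z)|^2=c_k|h(z)|^2e^{-4\pi\epsilon yk}$, the sum $\sum_k(-1)^k|h_k|^2$ vanishes on $\mathbb R+iY$. Let $\mathbf F$ consist of the $h_k$ with odd index and $\mathbf G$ of those with even index. The ranges of $\rho_{\mathbf F}$ and $\rho_{\mathbf G}$ differ. ∎

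### 2.3 Sampling times of infinite and of finite excess

Infinite excess allows one set of times to serve many bins. This is an elementary fact about complete systems in a Hilbert space.

**Lemma 10.** *A set $T$ of infinite excess contains infinitely many pairwise disjoint uniqueness sets for $\mathrm{PW}^2_{2B}$.*

*Proof.* Let $\kappa_t$ be the reproducing kernel of $\mathrm{PW}^2_{2B}$ at $t$, and let $(e_n)$ be an orthonormal basis. We choose disjoint finite sets $T_1,T_2,\ldots\subset T$ inductively. The kernels $\kappa_t$ with $t\in T\setminus(T_1\cup\dots\cup T_{m-1})$ span a dense subspace. So we can select a finite set $T_m$ of such points for which each of $e_1,\dots,e_m$ is within $1/m$ of $\operatorname{span}\{\kappa_t:t\in T_m\}$.

For any infinite $A\subset\mathbb N$, the kernels at the points of $\bigcup_{m\in A}T_m$ then span a dense subspace. This union is therefore a uniqueness set. Now partition $\mathbb N$ into infinitely many infinite sets $A$. ∎

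For the converse, we split the real zeros of a function in $\mathrm{PW}^2_{2B}$ between two functions in $\mathrm{PW}^2_B$. Let $\operatorname{ord}_t$ denote the order of vanishing at $t$.

**Lemma 11.** *Let $W\in\mathrm{PW}^2_{2B}$ be non-zero and have infinitely many real zeros. There are non-zero $u_0,v_0\in\mathrm{PW}^2_B$ and a cubic polynomial $P$ such that*
$$\operatorname{ord}_tu_0+\operatorname{ord}_tv_0\ge\operatorname{ord}_tW-\operatorname{ord}_tP,\qquad t\in\mathbb R .$$

*Proof.* Replacing $W$ by a non-zero function among $W+W^*$ and $i(W-W^*)$, we may assume that $W$ is real on $\mathbb R$. Let $P$ be the monic cubic formed with three real zeros of $W$, and put $H=W/P$. By the Cauchy–Schwarz inequality, $(1+x^2)H(x+i)$ is integrable.

List the real zeros of $H$ in non-decreasing order, with multiplicity, and group them into pairs of neighbours $a_n\le b_n$. Let $A$ be the union of the disjoint intervals $(a_n,b_n)$. For $y\ne0$, set
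$$R(z)=\exp\int_A\Big(\frac1{t-z}-\frac t{1+t^2}\Big)dt=\prod_n\sqrt{\frac{1+a_n^2}{1+b_n^2}}\;\frac{z-b_n}{z-a_n}.$$
The integrand is $O(t^{-2})$ as $|t|\to\infty$, locally uniformly in $z$. So the product defines a meromorphic function, which is real on $\mathbb R$.

We have $|R(i)|=1$ and, for $y>0$,
$$\arg R(z)=\int_A\frac{y}{|t-z|^2}\,dt\in[0,\pi].$$
Thus $-iR$ and $i/R$ have non-negative real part in the upper half-plane. The standard growth bound for such functions, together with symmetry, gives
$$|R(z)|^{\pm1}\le C(1+|z|)^2/|y|,\qquad y\ne0. \tag{5}$$

The functions $H_\pm=HR^{\pm1}$ are entire and real on $\mathbb R$. The real zeros of $H_+$ are the $b_n$, each counted twice, and those of $H_-$ are the $a_n$, each counted twice. So neither function changes sign on $\mathbb R$.

By (5), $|H_\pm(z)|\le C(1+|z|)^2e^{4\pi B|y|}/|y|$. Jensen's formula for $\zeta^2+2iy\zeta-1$ shows that
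$$\frac1{2\pi}\int_0^{2\pi}\log|y+\sin\theta|\,d\theta\ge-\log2 .$$
The sub-mean value inequality for $\log|H_\pm|$ on circles of radius one therefore removes the factor $1/|y|$. Hence $H_\pm$ has exponential type at most $4\pi B$. By (5), it is integrable on $\mathbb R+i$, and thus on $\mathbb R$.

Akhiezer's theorem gives $u_0,v_0\in\mathrm{PW}^2_B$ with $|u_0|^2=|H_-|$ and $|v_0|^2=|H_+|$ on $\mathbb R$. Their real zeros, with multiplicity, are the $a_n$ and the $b_n$, respectively. ∎

The next proof has two familiar ingredients: Elsner's vertical displacement of zeros (see [21, Chapter 3]) and the complement property of phase retrieval [22]. A real-linear correction then deals with finitely many exceptional samples.

**Proposition 12.** *Let $L>0$ and $\Lambda\subset\mathbb R\times[-L,L]$. Suppose that there are a finite set $\Lambda_0\subset\Lambda$ and a non-zero $W\in\mathrm{PW}^2_{2B}$ such that*
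$$\operatorname{ord}_tW\ge\#\{\omega:(t,\omega)\in\Lambda\setminus\Lambda_0\},\qquad t\in\mathbb R .$$
*Then $\Lambda$ does not determine $\mathcal S_1$.*

*Proof.* Let $Z=\{t+i(L-\omega):(t,\omega)\in\Lambda\}$, so that $0\le\operatorname{Im}\zeta\le2L$ on $Z$. By (2) and a translation by $iL$, it suffices to find inequivalent functions in $\mathrm{PW}^2_B$ whose magnitudes agree on $Z$. If $Z$ is finite, take zero and a non-zero function vanishing on $Z$. So assume that $Z$ is infinite.

*Step 1: splitting the samples.* Take $u_0,v_0$ from Lemma 11. We can partition $Z=Z_0\cup Z'\cup Z''$, with $Z_0$ finite, so that for every $t$ at most $\operatorname{ord}_tu_0$ points of $Z'$ and at most $\operatorname{ord}_tv_0$ points of $Z''$ have real part $t$. By symmetry, we may assume that $Z'$ is infinite.

*Step 2: moving the zeros.* Enumerate $Z'=\{\zeta_1,\zeta_2,\dots\}$ and put
$$u_m(z)=u_0(z)\prod_{j=1}^m\frac{z-\zeta_j}{z-\operatorname{Re}\zeta_j}\in\mathrm{PW}^2_B .$$
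Then $|u_m|\le|u_0|$ on $\mathbb R+iL$ and $|u_m|\ge|u_0|$ on $\mathbb R$. By the first inequality, a subsequence converges weakly, and hence pointwise, to some $U\in\mathrm{PW}^2_B$. By the second, $U\ne0$. Clearly $U$ vanishes on $Z'$. In the same way, we obtain a non-zero $V\in\mathrm{PW}^2_B$ that vanishes on $Z''$.

*Step 3: the exceptional samples.* Let $k=\#Z_0+1$. The functions
$$u(z)=\frac{Q(z)U(z)}{(z-\zeta_1)\cdots(z-\zeta_k)},\qquad Q\in\mathbb C[z],\ \deg Q\le k,$$
form a subspace of $\mathrm{PW}^2_B$ of real dimension $2k+2$. Impose
$$\operatorname{Re}\big(u(\zeta)\overline{V(\zeta)}\big)=0,\qquad\zeta\in Z_0\cup\{\zeta_1,\dots,\zeta_k\}.$$
These are $2k-1$ real-linear conditions. The solution space has real dimension at least three, so it contains a function $u\notin\mathbb CV$.

At every other point of $Z$, either $u$ or $V$ vanishes. Thus $|u+V|=|u-V|$ on $Z$, while $u+V$ and $u-V$ are linearly independent. ∎

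Finally, we recall the classical reason why low density produces such a function $W$.

**Lemma 13.** *If $D(\Lambda)<4B$, there is a non-zero $W\in\mathrm{PW}^2_{2B}$ with $\operatorname{ord}_tW\ge\#\{\omega:(t,\omega)\in\Lambda\}$ for all $t\in\mathbb R$.*

*Proof.* Choose $\ell>0$ and $n\in\mathbb N$ with $d=n/\ell<4B$ such that each interval $[j\ell,(j+1)\ell)$ contains at most $n$ of the sampling times, counted with repetition. Add times until each contains exactly $n$. After rescaling time by the factor $d$, they form a sequence $(t_k)_{k\in\mathbb Z}$ with $|t_k-k|\le c$ for some $c$. For an integer $k_0>2c$, define the entire function
$$\Pi(z)=\prod_{|k|\le k_0}(z-t_k)\prod_{k>k_0}\Big(1-\frac z{t_k}\Big)\Big(1-\frac z{t_{-k}}\Big).$$
With $w=x+i(|y|+1)$ and $|k|>k_0$, we have
$$\Big|1-\frac z{t_k}\Big|\le\Big|1-\frac wk\Big|\Big(1+\frac{2c|w|}{|k||k-w|}\Big).$$
Since $\operatorname{Im}w\ge1$, we also have $\sum_{k\ne0}|w|/(|k||k-w|)\le C\log(2+|w|)$. Comparison with the product for $\sin\pi w$ gives $|\Pi(z)|\le C(1+|z|)^Me^{\pi|y|}$ for some $M\in\mathbb N$. Take
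$$W(z)=\Pi(dz)\Big(\frac{\sin\epsilon z}{z}\Big)^{M+1},$$
where $\epsilon>0$ satisfies $\pi d+(M+1)\epsilon\le4\pi B$. ∎

## 3 The main results

We begin with rectangular sampling sets.

**Theorem 14** (Cf. Theorem 4). *Let $B,b>0$, $r\in\mathbb N$ and $\emptyset\ne\Omega\subset\mathbb R$, and put $\Lambda=\frac1b\mathbb Z\times\Omega$.*

1. *$\Lambda$ determines $\mathcal S_r$ if and only if $b\ge4B$ and $\#\Omega\ge2r$.*
2. *Let $b\ge4B$ and let $\Omega$ consist of $2r+1$ equally spaced points. If $\mathbf f\in\mathcal S_r$, $\mathbf g\in\mathcal S_\infty$ and $|\mathcal G\mathbf f|=|\mathcal G\mathbf g|$ on $\Lambda$, then $\mathbf f\sim\mathbf g$. This implication fails for every $\Omega$ with $\#\Omega\le2r$.*

*Proof.* For $b\ge4B$, the set $\frac1b\mathbb Z$ is a uniqueness set for $\mathrm{PW}^2_{2B}$ by the sampling theorem. The positive statements follow from (2), Lemma 5 and Cases 1 and 3 of Proposition 8, with $Y=-\Omega$.

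If $\#\Omega\le2r-1$, both signals in Lemma 9 have at most $r$ channels. If $\#\Omega\le2r$, the first one does. This proves the negative statements about the number of bins.

For $b<4B$, we adapt the counterexample of [16]. Take a non-zero $h\in\mathrm{PW}^2_{B-b/4}$, and put
$$u(z)=h(z)\cos(\pi bz/2),\qquad v(z)=h(z)\sin(\pi bz/2).$$
These are linearly independent elements of $\mathrm{PW}^2_B$. When $\operatorname{Re}z\in\frac1b\mathbb Z$, one of the two trigonometric factors is real and the other is purely imaginary. So $|u+v|=|u-v|$ at all such $z$. By (2), $\Lambda$ does not determine $\mathcal S_1$, and hence does not determine $\mathcal S_r$. ∎

*Remark 2.* Every positive trace-class operator on $\mathrm{PW}^2_B$ has the form $\rho_{\mathbf g}$, and $|\mathcal G\mathbf g|^2$ is linear in $\rho_{\mathbf g}$. Part 2 therefore identifies $\rho_{\mathbf f}$ as the only solution of a convex feasibility problem. For ordinary signals, this takes three equally spaced bins. We do not know whether the equal spacing can be dropped.

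**Theorem 15** (Main result; cf. Theorem 2). *Let $B>0$ and $r\in\mathbb N\cup\{\infty\}$, let $\Omega\subset\mathbb R$ be non-empty and bounded, and let $T\subset\mathbb R$. The following are equivalent.*

1. *There is a map $\omega:T\to\Omega$ such that $\{(t,\omega(t)):t\in T\}$ determines $\mathcal S_r$.*
2. *$\#\Omega\ge2r$ and $T$ has infinite excess.*

*For $r=\infty$, the inequality means that $\Omega$ is infinite.*

*Proof.* Assume the second statement. Choose $2r$ distinct bins $\omega_j\in\Omega$, or countably many if $r=\infty$. Lemma 10 provides equally many disjoint uniqueness sets $X_j\subset T$ for $\mathrm{PW}^2_{2B}$. Put $\omega(t)=\omega_j$ on $X_j$, and define $\omega$ arbitrarily on the rest of $T$.

Suppose that $\mathbf f,\mathbf g\in\mathcal S_r$ have the same Gabor magnitudes on the graph. By (2) and Lemma 5, $|S\mathbf f|=|S\mathbf g|$ on every line $\mathbb R-i\omega_j$. For finite $r$, Case 1 of Proposition 8 gives $\mathbf f\sim\mathbf g$. For $r=\infty$, the bounded sequence $(\omega_j)$ has an accumulation point, and Case 2 applies.

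Conversely, if $\#\Omega<2r$, then Lemma 9 shows that not even $\mathbb R\times\Omega$ determines $\mathcal S_r$. If $T$ does not have infinite excess, some non-zero $W\in\mathrm{PW}^2_{2B}$ vanishes at all but finitely many points of $T$. Proposition 12 then applies to the graph of every map $\omega:T\to\Omega$. So no such graph determines $\mathcal S_1$, and hence none determines $\mathcal S_r$. ∎

**Corollary 16** (Cf. Corollary 3). *Let $r\in\mathbb N\cup\{\infty\}$ and let $\Omega$ be bounded with $\#\Omega\ge2r$.*

1. *For every infinite set $E\subset\mathbb R\setminus\frac1{4B}\mathbb Z$, one suitably chosen bin of $\Omega$ at each time in $\frac1{4B}\mathbb Z\cup E$ determines $\mathcal S_r$. For finite $E$, no choice does.*
2. *The minimum of $D(\Lambda)$ over all $\Lambda\subset\mathbb R\times\Omega$ that determine $\mathcal S_r$ is $4B$.*

*Proof.* Suppose that $W\in\mathrm{PW}^2_{2B}$ vanishes at all but finitely many points of $\frac1{4B}\mathbb Z$. Its sampling series is then finite, so $W(z)$ is $\sin(4\pi Bz)$ times a rational function. If $W$ also has infinitely many zeros off the lattice, then $W=0$. Hence $\frac1{4B}\mathbb Z\cup E$ has infinite excess when $E$ is infinite. When $E$ is finite, the function $\sin(4\pi Bz)/z$ shows that it does not. Theorem 15 gives part 1.

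The choice $E=\{(2^n+\frac12)/(4B):n\in\mathbb N\}$ yields a set with $D(\Lambda)=4B$, because an interval of large length $\ell$ contains $O(\log\ell)$ points of $E$. By Lemma 13 and Proposition 12, no $\Lambda\subset\mathbb R\times\Omega$ with $D(\Lambda)<4B$ determines $\mathcal S_1$. This proves part 2. ∎

*Remark 3.* At any rate $b>4B$, the bins can be chosen explicitly. Let $W\in\mathrm{PW}^2_{2B}$ be non-zero. By Levinson's density theorem [17, Lecture 17], the number of its zeros in $\{|z|<R,\ |\arg z|<\pi/4\}$ is $(d+o(1))R$ for some $d\le4B$. The same holds in the opposite sector. So $W$ cannot vanish on all of $\frac1b\mathbb Z\cap[2^n,2^{n+1})$ for infinitely many $n$.

For finite $r$, it is therefore enough to use bin number $n\bmod2r$ during $[2^n,2^{n+1})$. For $r=1$, even a single switch suffices: the set
$$\{(k/b,\omega_0):k<0\}\cup\{(k/b,\omega_1):k\ge0\}$$
determines every $f\in\mathrm{PW}^2_B$ up to global phase. This last example can also be read off from the remarks on uniqueness sets in [11, 12], combined with Levinson's theorem. Those remarks do not give the criterion of Theorem 15, the lower bound, or the statements for $r\ge2$.

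*Remark 4.* There is no conflict with the finite-dimensional bound of [2]. Each bin is sampled on its own stretches of time, and its magnitudes elsewhere are recovered by analytic continuation. A finite measurement system has no counterpart of this. For the same reason, we make no claim of stability. The lower bound in Corollary 16 concerns the upper Beurling density and bounded frequencies only.
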